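# Smooth Fit for Brownian Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the second-order regularity of the value function of a discounted bandit whose arms are independent Brownian motions of arbitrary dimensions. For bounded nonnegative Borel rewards, the second derivatives that involve two different arms exist everywhere and satisfy a sharp bound that does not depend on the dimensions. They are continuous if one of the two arms has dimension at most two. If both have dimension three or more, they can be discontinuous even for analytic rewards. For bounded Hölder rewards the whole Hessian is bounded, and we identify exactly the points at which each of its blocks is discontinuous. For these rewards we obtain a necessary and sufficient condition, in terms of the Gittins indices, for the value function to be a classical solution of the Hamilton-Jacobi-Bellman equation. The main tool is a differential Harnack inequality in which the level of the index plays the role of time.

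Key words: Gittins indices, smooth fit, degenerate Bellman equation, obstacle problem, Harnack inequality

## 1 Introduction.

Let $B^1,\dots,B^d$, $d\ge2$, be independent standard Brownian motions, where $B^i$ takes values in $\mathbb R^{n_i}$ and has augmented filtration $\mathcal F^i$. A *switching strategy* is a nondecreasing process $T(t)\in[0,\infty)^d$ such that $\sum_iT_i(t)=t$ and $\{T(t)\le s\}\in\mathcal F^1_{s_1}\vee\dots\vee\mathcal F^d_{s_d}$. Fix $\lambda>0$ and Borel rewards $r_i:\mathbb R^{n_i}\to[0,M]$. The *value function* is

$$v(x)=\sup_T\mathbf E_x\sum_i\int_0^\infty e^{-\lambda t}r_i(B^i_{T_i(t)})\,dT_i(t),\qquad x=(x_1,\dots,x_d).$$

Its Hamilton-Jacobi-Bellman equation is

$$\max_i\{L_iv(x)+r_i(x_i)\}=0,\qquad L_i=\tfrac12\Delta_{x_i}-\lambda. \tag{1.1}$$

Each arm carries a family of stopping problems and a *Gittins index*:

$$u_i(x_i,\gamma)=\sup_\tau\mathbf E_{x_i}\int_0^\tau e^{-\lambda t}(r_i(B^i_t)-\gamma)\,dt,\qquad \Gamma_i(x_i)=\inf\{\gamma:u_i(x_i,\gamma)=0\}.$$

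Put

$$\tau^i_\gamma=\inf\{t\ge0:\Gamma_i(B^i_t)\le\gamma\},\qquad \xi_i(x_i,\gamma)=\mathbf E_{x_i}e^{-\lambda\tau^i_\gamma}.$$

Let $F(x,\gamma)=\prod_k\xi_k(x_k,\gamma)$, and let $F_i$ and $F_{ij}$ be the same product with the indicated factors omitted. All of these are distribution functions in $\gamma$. Whittle's product formula [Whi82] reads

$$v(x)=\frac1\lambda\int_0^M(1-F(x,\gamma))\,d\gamma. \tag{1.2}$$

The principle of smooth fit predicts that $v$ is $C^2$. Karatzas [Kar84] established this for one-dimensional diffusions with smooth, strictly increasing rewards. Mandelbaum and Vanderbei [MV93] proposed to treat general rewards by the same route. They worked out some rewards with one critical point and left the rest open. The product formula and the index theorem are now known in great generality, by methods that bypass smoothness [MR90], [EK94], [KM98].

General control theory does not decide the smoothness question. The Evans-Krylov theorem does not apply, because no $L_i$ is elliptic in all the variables. The degenerate theory [Kry80] gives bounded second derivatives if the rewards already have two bounded derivatives, and it does not give their continuity.

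We settle the question for Brownian arms of any dimensions. Write $D_{ij}v$ for the $n_i\times n_j$ block $\nabla_{x_i}\nabla_{x_j}v$ of the Hessian.

(1.3) **Theorem** *Let the rewards be Borel functions with values in $[0,M]$. Then $v$ is $C^1$, and for $i\ne j$ the block $D_{ij}v$ exists at every point. Moreover:*

1. *For all vectors $e_i\in\mathbb R^{n_i}$,*
$$\Big|\sum_{i\ne j}e_i^{\mathsf T}D_{ij}v(x)\,e_j\Big|\le2\lambda\Big(1-\frac1d\Big)v(x)\sum_i|e_i|^2, \tag{1.4}$$
*and the constant is sharp.*
2. *If $i\ne j$ and $\min(n_i,n_j)\le2$, then $D_{ij}v$ is continuous.*
3. *If $i\ne j$ and $\min(n_i,n_j)\ge3$, there are bounded real-analytic rewards for which $D_{ij}v$ is discontinuous.*

Call a reward *regular* if it is uniformly Hölder continuous of some order $\alpha\in(0,1)$. For a one-dimensional arm we require only uniform continuity.

A state $x_i$ is a *trap* if the index of arm $i$, started at $x_i$, almost surely stays at or above $\Gamma_i(x_i)$ for a positive time. Local minima of $\Gamma_i$, strict or not, are traps, and in dimension one there are no others. We shall see that for a regular reward and $n_i\ge3$, the function $u_i(\cdot,\Gamma_i(x_i))$ is twice differentiable at every trap $x_i$. A trap is *deep* if $n_i\ge3$ and this Hessian has rank at least three.

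A function defined almost everywhere will be called continuous at a point if it has an essential limit there.

(1.5) **Theorem** *Suppose also that the rewards are regular. Then $v$ has a bounded Hessian, which is continuous outside a Lebesgue null set. Fix $x$ and $i$, and put $\gamma=\Gamma_i(x_i)$.*

1. *For $j\ne i$, the block $D_{ij}v$ is discontinuous at $x$ if and only if $x_i$ and $x_j$ are both deep traps, $\Gamma_j(x_j)=\gamma$, and $F_{ij}(x,\gamma)>0$.*
2. *The block $D_{ii}v$ is discontinuous at $x$ if and only if all of the following hold:*
   - *(a) $\gamma>r_i(x_i)$;*
   - *(b) $F_i(x,\cdot)$ jumps at $\gamma$;*
   - *(c) $x_i$ is not a local minimum of $\Gamma_i$, or $F_i(\cdot,\gamma)$ is discontinuous at $x$.*

(1.6) **Corollary** *For regular rewards, $v$ fails to be a $C^2$ solution of (1.1) if and only if there are a level $\gamma$, arms $i\ne j$ and states $x_i,x_j$ such that*

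- *every arm has a state of index at most $\gamma$;*
- *$\Gamma_i(x_i)=\Gamma_j(x_j)=\gamma>r_i(x_i)$, and $x_j$ is a trap;*
- *$x_i$ is not a local minimum of $\Gamma_i$, or $\xi_j(\cdot,\gamma)$ is discontinuous at $x_j$.*

In particular, for regular rewards $v$ is $C^2$ when there are no traps. This covers the asymmetric single-peaked rewards left open in [MV93], and regular rewards in any dimension that increase strictly along an open cone. On the other hand, the corollary shows that the $C^2$ assertion of Theorem (5.1) of [MV93] is false as stated. The index theorem is not affected.

Sections 2 and 3 concern a single arm and lead to the Harnack inequality. Section 4 applies it to the mixed derivatives. Traps are analyzed in Sections 5 and 6, and Section 7 proves Theorem (1.5) and its corollary. Section 8 contains the examples, including those that complete Theorem (1.3).

## 2 The Stopping Problems of a Single Arm.

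We drop the subscript $i$ and take $\gamma\in[-1,M]$. Positive constants $c,C$ do not depend on the state or on $\gamma$. Put $K_\gamma=\{u(\cdot,\gamma)=0\}=\{\Gamma\le\gamma\}$.

By the standard theory of optimal stopping [Kry80], $u(\cdot,\gamma)$ is the unique bounded nonnegative function in $\bigcap_{p<\infty}W^{2,p}_{\rm loc}$ that satisfies $Lu\le\gamma-r$ a.e., with equality a.e. on $\{u>0\}$. The time $\tau_\gamma$ is optimal. Hence $r\le\gamma$ a.e. on the closed set $K_\gamma$, and

$$Lu=(\gamma-r)1_{\{\Gamma>\gamma\}}=(\gamma-r)1_{\{\Gamma\ge\gamma\}}\quad\text{a.e.} \tag{2.1}$$

The second form follows from the first by approaching $\gamma$ from below. In particular, $r=\gamma$ a.e. on $\{\Gamma=\gamma\}$.

The function $u$ is convex and $1/\lambda$-Lipschitz in $\gamma$, and $\Delta u$ is bounded. So $u$ and $\nabla u$ are bounded and jointly continuous, and both vanish on $K_\gamma$. Harnack's inequality, applied about a nearest point of $K_\gamma$, gives

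$$u(x,\gamma)\le C\operatorname{dist}(x,K_\gamma)^2. \tag{2.2}$$

Optimality of $\tau_\gamma$ makes $(\xi-1)/\lambda$ a subgradient of $u(x,\cdot)$. It is right-continuous, because $\tau_{\gamma'}\uparrow\tau_\gamma$ as $\gamma'\downarrow\gamma$. Therefore

$$\xi=1+\lambda\,\partial_\gamma^+u,\qquad \lambda u(x,\gamma)=\int_\gamma^M(1-\xi(x,a))\,da. \tag{2.3}$$

Difference quotients of a convex function are monotone. It follows that $\xi(x,\gamma)$ is jointly upper semicontinuous and $\xi(x,\gamma-)$ is jointly lower semicontinuous. Thus the probability measures $F_i(x,d\gamma)$ on $[0,M]$ depend weakly continuously on $x$.

Let $G$ be the Green kernel of $-L$ on $\mathbb R^n$. Off $K_\gamma$, and almost everywhere on it, $\xi(\cdot,\gamma)$ is the potential $G\mu_\gamma$ of the equilibrium measure $\mu_\gamma=-L\xi\ge0$, which is carried by $K_\gamma$. Since $G\mu_\gamma\le1$, every ball of radius $s\le1/2$ has

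$$\mu_\gamma\text{-measure at most }\begin{cases}C/\log(1/s),&n=2,\\ Cs^{n-2},&n\ge3.\end{cases} \tag{2.4}$$

From (2.1) and (2.3), for $a<b$,

$$\int_a^b\mu_\gamma\,d\gamma=\lambda\big[(b-r)1_{K_b}-(a-r)1_{K_a}\big]dy\le\lambda(b-r)1_{K_b}\,dy. \tag{2.5}$$

We use three standard facts about nonnegative solutions of the obstacle problem $\Delta w=f1_{\{w>0\}}$; see [Caf98] and [PSU12]. Here $\mathbb B_s(z)$ is the ball of radius $s$ about $z$.

- *Regularity.* If $f$ is Hölder on $\mathbb B_{2s}(z)$, then $|D^2w|\le C(w(z)/s^2+\|f\|_\infty+s^\alpha[f]_\alpha)$ a.e. on $\mathbb B_{s/2}(z)$.
- *Nondegeneracy.* If $f\ge c>0$ on $\mathbb B_s(z)$ and $w(z)>0$, then $\sup_{\mathbb B_s(z)}w\ge cs^2/2n$.
- *Convexity.* If $f$ is a positive constant, a solution on $\mathbb R^n$ with bounded Hessian is convex.

We fix a Borel version of $D^2u$ by taking limits of averages over balls, and zero where there is no limit.

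(2.6) **Lemma** *Let $r$ be regular.*

1. *$\Gamma$ is continuous and $\Gamma\ge r$.*
2. *$|D^2u|\le C$, and hence $|\nabla u|^2\le Cu$.*
3. *If $\Gamma\ge b$ on an open set $O$, then $D^2u$ is jointly continuous on $O\times[-1,b]$.*
4. *If $\Gamma(z)=r(z)$, then $D^2u(x,\gamma)\to0$ as $(x,\gamma)\to(z,\Gamma(z))$.*
5. *If $\Gamma(z)>r(z)$, then $z$ is not a local maximum of $\Gamma$.*

*Proof.* The index is the supremum over $\tau$ of $\mathbf E_x\int_0^\tau e^{-\lambda t}r(B_t)dt\big/\mathbf E_x\int_0^\tau e^{-\lambda t}dt$. By translation it has the same modulus of continuity as $r$, and short stopping times give $\Gamma\ge r$.

For $n=1$, parts 2–4 can be read off from (2.1). For $n\ge2$, part 3 follows from the second form of (2.1) and Schauder's estimate. Parts 2 and 4 follow from the regularity estimate with $f=2(\lambda u+\gamma-r)$. In part 4 that estimate gives the bound $C(|\gamma-\Gamma(z)|/s^2+s^\alpha)$ on $\mathbb B_{s/2}(z)$.

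If $z$ were a local maximum, $u(\cdot,\Gamma(z)-h)$ would be positive at $z$ and at most $h/\lambda$ on a fixed ball about $z$. For small $h>0$ this contradicts nondegeneracy, which proves part 5. □

For completeness we recall why (1.2) holds for Borel rewards. Call its right side $w$. By (2.3) and Fubini's theorem,

$$w(x)=\int_{[0,M]}\big(u_i(x_i,\gamma)+\gamma/\lambda\big)F_i(x,d\gamma). \tag{2.7}$$

So $w$ is continuous, and by (2.1),

$$L_iw+r_i=-\int(\gamma-r_i)1_{\{\gamma>\Gamma_i\}}F_i(x,d\gamma)\le0\quad\text{a.e.}$$

The integral vanishes for an arm of largest index, so $w$ satisfies (1.1) a.e. Mollify $w$ and the rewards with a product kernel. Itô's formula for the switched process, as in [MV93, Section 2], shows that the mollified $w$ dominates the payoff of every strategy for the mollified rewards $r_i^\epsilon$. Since $T_i(t)\le t$, mollification changes a payoff by at most $\sum_iG|r_i^\epsilon-r_i|(x_i)$, which tends to zero. Hence $w\ge v$.

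Conversely, choose levels $M=a_0>\dots>a_m=0$. In round $l$, run each arm in turn until its index is at most $a_l$. The round ends at time $\sum_i\tau^i_{a_l}$, whose expected discount factor is $F(x,a_l)$. As $u_i\ge0$, the round earns at least $a_l(F(x,a_{l-1})-F(x,a_l))/\lambda$ in expectation. Refining the levels gives $\lambda v\ge\int\gamma\,F(x,d\gamma)=\lambda w$.

## 3 A Differential Harnack Inequality.

In this section and the next, $r$ is only Borel. Define

$$Z(x,\gamma)=\nabla_x\xi(x,\gamma)\quad\text{if }\gamma<\Gamma(x),\qquad Z(x,\gamma)=0\quad\text{otherwise}.$$

As $\gamma$ decreases, the sets $\{\Gamma>\gamma\}$ grow by a flow of Hele-Shaw type with pressure $(1-\xi)/\lambda$. For a smooth flow, an inequality like the next one follows from the free boundary condition and the maximum principle. It is analogous to the inequalities of Aronson and Bénilan [AB79] and Li and Yau [LY86]. We need it with no regularity of the reward or of the free boundary.

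(3.1) **Theorem** *For every $x$ and almost every $\gamma>0$,*

$$|Z(x,\gamma)|^2\le2\lambda\gamma\,\xi(x,\gamma)\,\partial_\gamma\xi(x,\gamma).$$

*Proof.* Let $0<\epsilon<1$ and $\beta(s)=1-e^{-s/\epsilon}$, and let $r^\epsilon$ be a mollification of $r$. For $\gamma>0$ consider

$$Lw=\gamma\beta(w)-r^\epsilon.$$

The constants $0$ and $M/\lambda$ are a subsolution and a supersolution. So there is a unique solution between them, and all its spatial derivatives are bounded. The operator $\mathcal A=L-\gamma\beta'(w)$ is invertible between Hölder spaces, so $w$ depends smoothly on $\gamma$.

Since $\Delta w$ is bounded uniformly in $\epsilon$, the solutions are relatively compact in $C^1_{\rm loc}$. Any limit as $\epsilon\to0$ is nonnegative and satisfies $Lw\le\gamma-r$, with equality where it is positive. Hence $w\to u$ and $\nabla w\to\nabla u$, pointwise and boundedly.

Fix $e\in\mathbb R^n$. Denote $\partial_\gamma$ by a dot and $e\cdot\nabla$ by a subscript. With $\beta$ and its derivatives evaluated at $w$, we have

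$$\begin{aligned}
\mathcal A\dot w&=\beta,\\
\mathcal A\ddot w&=2\beta'\dot w+\gamma\beta''\dot w^2,\\
\mathcal A\dot w_e&=\beta'w_e+\gamma\beta''\dot ww_e,\\
\mathcal A\beta&=\tfrac12\beta''|\nabla w|^2+\beta'(\lambda w-r^\epsilon)-\lambda\beta.
\end{aligned}$$

No derivative of the reward appears. Put

$$Q=\ddot w+2\dot w_e+2\gamma|e|^2(\beta+\lambda\dot w),\qquad h=\dot w+w_e.$$

Using $\beta''=-\beta'/\epsilon$, $w_e^2\le|e|^2|\nabla w|^2$ and $r^\epsilon\ge0$, we get

$$\mathcal AQ\le\beta'\,(2h-\gamma h^2/\epsilon)+2\lambda\gamma|e|^2w\beta'\le\frac\epsilon\gamma\beta'+2\lambda\gamma|e|^2w\beta'.$$

Considering $s\le\sqrt\epsilon$ and $s>\sqrt\epsilon$ separately shows that $s\beta'(s)\le\sqrt\epsilon\,(\beta'(s)+1)$. Thus $\mathcal A(Q+C\sqrt\epsilon)\le0$, where $C$ may depend on $e$ and is uniform for $\gamma$ in compact subsets of $(0,\infty)$. The maximum principle gives $Q\ge-C\sqrt\epsilon$. Since $\beta\le1$,

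$$\ddot w+2\dot w_e+2\gamma|e|^2(1+\lambda\dot w)\ge-C\sqrt\epsilon.$$

Fix $x$ and let $\epsilon\to0$ in the sense of distributions in $\gamma$. On $(0,\Gamma(x))$ we have $\lambda\partial_\gamma\nabla u=Z$, by (2.3) and interior estimates for $\xi$. So on this interval

$$\xi(x,d\gamma)+\big(2e\cdot Z+2\lambda\gamma|e|^2\xi\big)\,d\gamma$$

is a nonnegative measure. For almost every $\gamma$, its density $\partial_\gamma\xi+2e\cdot Z+2\lambda\gamma|e|^2\xi$ is nonnegative for all rational $e$, and hence for all $e$. The theorem is the resulting condition on the discriminant. □

Integration gives, for every $x$ and $a$,

$$\int_a^M|Z(x,\gamma)|^2d\gamma\le2\lambda M\,(1-\xi(x,a)). \tag{3.2}$$

(3.3) **Lemma** *The map $x\mapsto Z(x,\cdot)\in L^2(0,M)$ is bounded and weakly continuous. For each $\varphi\in L^2(0,M)$, the function $x\mapsto\int\xi\varphi\,d\gamma$ is $C^1$, with gradient $\int Z\varphi\,d\gamma$.*

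*Proof.* Boundedness is (3.2). By density it suffices to treat $\varphi=1_{(a,M)}$. Then $\int\xi\varphi\,d\gamma=M-a-\lambda u(x,a)$, which is $C^1$. If $a<\Gamma(x)$, then

$$\int_a^MZ\,d\gamma=\lambda\lim_{b\uparrow\Gamma(x)}\big(\nabla u(x,b)-\nabla u(x,a)\big)=-\lambda\nabla u(x,a).$$

If $a\ge\Gamma(x)$, the first and last expressions are both zero. □

## 4 The Mixed Derivatives.

Applying Lemma (3.3) to (1.2) gives $\nabla_{x_i}v=-\lambda^{-1}\int Z_iF_i\,d\gamma$. This is continuous, because $F_i(x,\cdot)$ is strongly continuous in $L^2(0,M)$. A second application gives, at every point,

$$D_{ij}v=-\frac1\lambda\int_0^MZ_iZ_j^{\mathsf T}F_{ij}\,d\gamma,\qquad i\ne j. \tag{4.1}$$

The integrand vanishes a.e. where $F=0$. Where $F>0$, put $a_i=e_i\cdot Z_i/\xi_i$. The Cauchy-Schwarz inequality and Theorem (3.1) give

$$\Big|\sum_{i\ne j}a_ia_j\Big|\le\Big(1-\frac1d\Big)\Big(\sum_i|a_i|\Big)^2\le\Big(1-\frac1d\Big)\,2\lambda\gamma\,\frac{\partial_\gamma F}{F}\sum_i|e_i|^2.$$

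Multiply by $F/\lambda$ and integrate. Since $\int\gamma\,\partial_\gamma F\,d\gamma\le\lambda v$, we obtain (1.4).

Continuity of (4.1) can fail only if $|Z|^2d\gamma$ concentrates at one level. Call a state $z$ of an arm *tight* if

$$\int_{a_k}^M|Z(z_k,\gamma)|^2d\gamma\to0\quad\text{whenever }z_k\to z\text{ and }a_k\to\Gamma(z). \tag{4.2}$$

(4.3) **Lemma** *If $i\ne j$ and $x_i$ or $x_j$ is tight, then $D_{ij}v$ is continuous at $x$.*

*Proof.* Let $z$ be tight and $z_k\to z$. For each $a<\Gamma(z)$, interior estimates show that $Z(z_k,\cdot)\to Z(z,\cdot)$ uniformly on $[0,a]$. Taking $a_k\uparrow\Gamma(z)$ slowly in (4.2), we get strong convergence in $L^2$. In (4.1), therefore, one factor converges strongly, the other weakly, and $F_{ij}$ boundedly almost everywhere. □

(4.4) **Lemma** *If $n\le2$, every state is tight.*

*Proof.* A one-dimensional arm can be viewed as a planar arm whose reward ignores one coordinate, so take $n=2$. Suppose that $\ell=u(x,\gamma)^{1/2}$ is small and positive. By (2.2), $\mu_\gamma$ has no mass within distance $c\ell$ of $x$. We have $|\nabla G(y)|\le C/|y|$, with exponential decay at infinity. Summing (2.4) over dyadic annuli gives $|Z|\le C/(\ell\log(1/\ell))$, that is,

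$$|Z|^2\le\frac{C}{u\log^2u}.$$

Fix $\eta>0$. By (3.2), the levels at which $1-\xi\le\eta$ contribute at most $C\eta$ to $\int|Z|^2d\gamma$. At the other levels $-\partial_\gamma u\ge\eta/\lambda$, and we take $u$ as the variable of integration. For small $u(x,a)$ this yields

$$\int_a^M|Z(x,\gamma)|^2d\gamma\le C\eta+\frac{C}{\eta\,|\log u(x,a)|}.$$

In (4.2) we have $u(z_k,a_k)\to0$, and $\eta$ is arbitrary. □

Part 2 of Theorem (1.3) follows.

## 5 Deep Traps.

In this section and the next, $n\ge3$ and $r$ is regular. Fix a state $z$ and write

$$\gamma_0=\Gamma(z),\qquad u_0=u(\cdot,\gamma_0),\qquad\sigma=\inf\{t:\Gamma(B_t)<\gamma_0\}.$$

Then $\xi(z,\gamma_0-)=\mathbf E_ze^{-\lambda\sigma}$. By Blumenthal's law, $z$ is a trap exactly when $\xi(z,\gamma_0-)<1$.

A trap with $\gamma_0>r(z)$ is a singular point of the obstacle problem. Twice differentiability at such points is classical for a constant right side [Caf98]. Their role in Hele-Shaw flow is studied in [FRS20] and [CKM26]. We use a martingale argument, which also gives the escape estimate we need.

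(5.1) **Lemma** *If $z$ is a trap, then $\nabla u_0$ is differentiable at $z$. If $A=D^2u_0(z)$ has rank at least three, there is $c>0$ such that*

$$\mathbf E_z\,\xi(B_t,\gamma_0+ct)\le1-c\quad\text{for all small }t>0. \tag{5.2}$$

*Proof.* Let $\rho=Gr$, which has bounded $C^{2,\alpha}$ norm, and put $g_\gamma=u(\cdot,\gamma)-\rho+\gamma/\lambda$. Then $Lg_\gamma=0$ on $\{\Gamma>\gamma\}$. For $\gamma<\gamma_0$ the path from $z$ stays in this open set through time $\sigma\wedge1$. Hence $N^\gamma_t=e^{-\lambda t}D^2g_\gamma(B_t)$, stopped at $\sigma\wedge1$, is a martingale, bounded uniformly in $\gamma$, and

$$e^{-\lambda t}\nabla g_\gamma(B_t)=\nabla g_\gamma(z)+\int_0^tN^\gamma_s\,dB_s,\qquad t\le\sigma\wedge1.$$

Let $\gamma\uparrow\gamma_0$ along a sequence for which the terminal values of $N^\gamma$ converge weakly in $L^2$. The identity passes to the limit with a bounded martingale $N$, which is continuous because the filtration is Brownian. Put $\Lambda=N+D^2\rho(z)$. Since $\nabla u_0(z)=0$,

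$$\nabla u_0(B_t)=\int_0^t\Lambda_s\,dB_s+O\big(t+|B_t-z|^{1+\alpha}\big),\qquad t\le\sigma\wedge1. \tag{5.3}$$

The matrix $A=\Lambda_0$ is deterministic, and $\sigma>0$. So $t^{-1/2}\nabla u_0(z+\sqrt t\,y)\to Ay$ in Gaussian measure as $t\to0$. These functions of $y$ are uniformly Lipschitz, and therefore converge locally uniformly. This proves differentiability.

Now suppose $A$ has rank at least three. Choose a $3\times n$ matrix $P$ with $PA(PA)^{\mathsf T}=I$. Let $\zeta>0$ be the first time at which $P\Lambda(P\Lambda)^{\mathsf T}$ differs from $I$ by $1/20$ in operator norm. Put $Y_t=\int_0^tP\Lambda_{s\wedge\zeta}\,dB_s$. Its covariance rate $a$ satisfies

$$\operatorname{tr}a-\tfrac52\|a\|\ge\tfrac15.$$

By Itô's formula, $\big(\epsilon+|Y_t|^2+(s-t)^+/5\big)^{-1/4}$ is then a supermartingale in $t$, for any $s,\epsilon>0$. The maximal inequality, followed by $\epsilon\to0$, gives

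$$\mathbf P\Big(\inf_{t\ge s}|Y_t|\le b\sqrt s\Big)\le2\sqrt b,\qquad b>0. \tag{5.4}$$

Apply (5.4) and the Borel-Cantelli lemma at dyadic $s$. Almost surely, $|Y_t|\ge t^{1/2+\alpha/4}$ for all small $t$. The error in (5.3) is almost surely $o(t^{1/2+\alpha/4})$. So there is $\delta>0$ such that, with probability at least $3/4$,

$$|P\nabla u_0(B_s)|\ge\tfrac12|Y_s|\quad\text{for all }s\le\delta.$$

On $K_{\gamma_0+h}$ we have $u_0\le h/\lambda$, so $|P\nabla u_0|\le C\sqrt h$ by Lemma (2.6). Take $h=ct$ with $c$ small. By (5.4), with probability at least $1/2$ the path avoids $K_{\gamma_0+ct}$ throughout $[t,\delta]$. For $t\le\delta/2$ the Markov property gives

$$\mathbf E_z\big[1-\xi(B_t,\gamma_0+ct)\big]\ge\tfrac12(1-e^{-\lambda\delta/2}).$$

Decreasing $c$ if necessary gives (5.2). □

## 6 The Remaining States.

(6.1) **Theorem** *Every state that is not a deep trap is tight.*

*Proof.* Let $z_k\to z$ and $a_k\to\gamma_0$. For each $a<\gamma_0$, (3.2) bounds the upper limit in (4.2) by $2\lambda M(1-\xi(z,a))$. This settles the case in which $z$ is not a trap. Assume from now on that $z$ is a trap and that $A$ has rank at most two.

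Fix $\eta>0$. As before, the levels at which $1-\xi(z_k,\gamma)\le\eta$ contribute at most $C\eta$. The other levels form an interval lying below $\Gamma(z_k)$. It is therefore enough to prove

$$\int_{a_k}^{\gamma_k}|Z(z_k,\gamma)|^2d\gamma\to0 \tag{6.2}$$

when $a_k<\gamma_k\to\gamma_0$ and $1-\xi(z_k,\gamma_k)>\eta$. Introduce the bounded quantities

$$\theta_k(s)=s^{-n}\int_{K_{\gamma_k}\cap\mathbb B_s(z_k)}(\gamma_k-r)\,dy.$$

*Step 1. Reduction to volumes.* By (2.4), the integral of $|\nabla G(z_k-y)|$ against $\mu_\gamma$ over $|y-z_k|\ge s$ is at most $C/s$. Write the square of the integral over $\mathbb B_\delta(z_k)$ as a double integral, and integrate first over the farther point. For $\gamma\le\gamma_k$ and $\delta\le1/2$ we get

$$|Z(z_k,\gamma)|^2\le\frac C{\delta^2}+C\int_{\mathbb B_\delta(z_k)}|y-z_k|^{-n}\mu_\gamma(dy).$$

By (2.5),

$$\int_{a_k}^{\gamma_k}|Z(z_k,\gamma)|^2d\gamma\le\frac{C(\gamma_k-a_k)}{\delta^2}+C\int_0^{2\delta}\theta_k(s)\frac{ds}s. \tag{6.3}$$

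*Step 2. A bound of Wiener type.* Let $E=K_{\gamma_k}\cap\mathbb B_s(z_k)$. Started at distance $2s$ from $z_k$, Brownian motion spends expected time at least $c|E|s^{2-n}$ in $E$ before reaching distance $4s$. From any starting point, its expected total time in $E$ is at most $C|E|^{2/n}$. So it hits $E$ during this passage with probability at least $c\,\theta_k(s)^{1-2/n}$. The strong Markov property at successive spheres gives

$$\eta\le1-\xi(z_k,\gamma_k)\le Cs_0^2+\exp\Big(-c\sum_{m\ge0}\theta_k(2^{-m}s_0)^{1-2/n}\Big).$$

Choose $s_0$ with $Cs_0^2\le\eta/2$. It follows that $\int_0^1\theta_k^{1-2/n}ds/s\le C_\eta$. For every interval $S\subset(0,1]$, therefore,

$$\int_S\theta_k(s)\frac{ds}s\le C_\eta\sup_S\theta_k^{2/n}. \tag{6.4}$$

By (6.3) and (6.4), assertion (6.2) follows once we show that $\theta_k(s_k)\to0$ for every sequence $s_k\to0$. This is clear if $f_0=\gamma_0-r(z)$ is zero. So let $f_0>0$, and suppose that $\theta_k(s_k)$ stays bounded away from zero along a subsequence.

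*Step 3. Blow-up.* Put $\ell_k=u(z_k,\gamma_k)^{1/2}$. By (2.2), $s_k\ge c\ell_k$. The functions

$$U_k(y)=s_k^{-2}u(z_k+s_ky,\gamma_k)$$

are nonnegative, bounded at the origin, and have bounded Hessians. A subsequence converges in $C^1_{\rm loc}$ to a solution $U$ of $\frac12\Delta U=f_01_{\{U>0\}}$ on $\mathbb R^n$. This solution is convex. Its zero set $K$ has positive measure, by the choice of $s_k$, and hence has an interior.

By nondegeneracy, each compact subset of $\operatorname{int}K$ lies in $\{U_k=0\}$ for large $k$. If Brownian motion from the origin hits such a set by time $t$ with probability $p$, then $\xi(z_k,\gamma_k)\ge pe^{-\lambda ts_k^2}$. Consequently

$$\mathbf P_0(B\text{ ever hits }\operatorname{int}K)\le1-\eta. \tag{6.5}$$

If $s_k/\ell_k\to\infty$, then $0\in K$. By convexity $\operatorname{int}K$ contains a truncated cone with vertex $0$, which is hit at once. This contradicts (6.5). Since the sequence $s_k$ was arbitrary, we have proved

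$$\lim_{R\to\infty}\limsup_k\ \sup_{R\ell_k\le s\le1/R}\theta_k(s)=0. \tag{6.6}$$

*Step 4. The Hessian of $U$ at infinity.* Return to a general sequence $s_k$ and its limit $U$. Let $\phi$ be a smooth radial probability density, supported in the unit ball and positive near the origin. Put

$$H_k(s)=\int D^2u(z_k+sy,\gamma_k)\,\phi(y)\,dy.$$

There is a smooth $\psi$, supported in the unit ball, with $\nabla\psi=-y\phi$. Differentiation and integration by parts give

$$sH_k'(s)=\int\Delta u(z_k+sy,\gamma_k)\,D^2\psi(y)\,dy.$$

Now $\frac12\Delta u=(\lambda u+\gamma_k-r)-(\gamma_k-r)1_{K_{\gamma_k}}$. The first term is Hölder, and $\int D^2\psi=0$. Hence $|sH_k'(s)|\le C(s^\alpha+\theta_k(s))$. By (6.4) and (6.6),

$$\lim_{R\to\infty}\limsup_k|H_k(Rs_k)-H_k(1/R)|=0.$$

The iterated limit of $H_k(1/R)$ is $A$, by Lemma (5.1). Therefore

$$\lim_{R\to\infty}\int D^2U(Ry)\,\phi(y)\,dy=A. \tag{6.7}$$

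*Step 5. Recurrence.* Choose a subspace $V\subset\ker A$ of dimension $n-2$, and let $e\in V$. Convexity gives $|\nabla U_e|^2\le CU_{ee}$. By (6.7), the averages of the bounded function $|\nabla U_e|^2$ over large balls tend to zero.

As in [Caf98], we apply the monotonicity formula of Alt, Caffarelli and Friedman [ACF84] to $U_e^+$ and $U_e^-$. These functions are Lipschitz and subharmonic, have product zero, and vanish at any $y_0\in K$. The formula says that

$$\prod_\pm R^{-2}\int_{\mathbb B_R(y_0)}|\nabla U_e^\pm|^2\,|y-y_0|^{2-n}\,dy$$

is nondecreasing in $R$. It tends to zero at infinity, so it vanishes, and $U_e$ has one sign.

A linear space of functions none of which changes sign has dimension at most one. So $U_e\le0$ for all $e$ in some half-space $V_+$ of $V$. It follows that $\operatorname{int}K$ contains the sum of a ball and $V_+$.

Brownian motion hits such a set almost surely. Indeed, its projection on the plane $V^\perp$ returns to any disc at arbitrarily large times, and its independent projection on $V$ lies in the required half-space at infinitely many of those times. This contradicts (6.5). □

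## 7 The Discontinuities of the Hessian.

*Proof of Theorem (1.5).* By (2.7),

$$D_{ii}v(y)=\int D^2u_i(y_i,a)\,F_i(y,da)\quad\text{a.e.} \tag{7.1}$$

This is bounded by Lemma (2.6), and the other blocks are bounded by (1.4).

*Part 1.* If $x_i$ or $x_j$ is not a deep trap, continuity follows from Lemmas (4.3) and (4.4) and Theorem (6.1).

If the indices differ, say $\Gamma_i(x_i)<b<\Gamma_j(x_j)$, then near $x$ the integral (4.1) extends only over $[0,b]$. There $Z_j$ converges uniformly, and continuity follows again. If $F_{ij}(x,\gamma)=0$, upper semicontinuity gives

$$|D_{ij}v(y)|\le CF_{ij}(y,\Gamma_i(y_i))\to0\quad\text{as }y\to x.$$

It remains to treat two deep traps of index $\gamma$ with $F_{ij}(x,\gamma)>0$. Freeze the other coordinates and put

$$J_t=\mathbf E_x\big[v(B^i_t,B^j_t)-v(B^i_t,x_j)-v(x_i,B^j_t)+v(x_i,x_j)\big].$$

Suppose $D_{ij}v$ had an essential limit $W$ at $x$. The bracket would then be

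$$(B^i_t-x_i)^{\mathsf T}W(B^j_t-x_j)+o\big(|B^i_t-x_i|\,|B^j_t-x_j|\big).$$

The first term has mean zero and the Hessian is bounded, so $J_t=o(t)$.

On the other hand, (1.2) gives

$$-\lambda J_t=\int_0^Mm_im_jF_{ij}\,da,\qquad m_i(a)=\xi_i(x_i,a)-\mathbf E_{x_i}\xi_i(B^i_t,a).$$

Since $e^{-\lambda t}\mathbf E_{x_i}\xi_i(B^i_t,a)\le\xi_i(x_i,a)$, we have $m_i\ge-\lambda t$. Lemma (3.3) gives $\int|m_i|\,da\le C\sqrt t$. The same holds for $m_j$, so the negative part of the integrand contributes $O(t^{3/2})$. By (5.2), both $m_i$ and $m_j$ are at least $c$ on $[\gamma,\gamma+ct]$. Hence

$$-\lambda J_t\ge c^3F_{ij}(x,\gamma)\,t-O(t^{3/2}),$$

a contradiction.

*Part 2.* Let $\chi(a)\in[0,1]$ be a continuous cutoff that equals one for $|a-\gamma|\le\epsilon$ and zero for $|a-\gamma|\ge2\epsilon$. By Lemma (2.6), $(1-\chi)D^2u_i$ is jointly continuous for $y_i$ near $x_i$. Its contribution to (7.1) is continuous. We examine the contribution of $\chi D^2u_i$, letting first $y\to x$ and then $\epsilon\to0$.

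If (a) fails, this contribution tends to zero by part 4 of Lemma (2.6). If (b) fails, it tends to zero because the mass of $F_i(y,da)$ on the support of $\chi$ does.

If (c) fails, then $D^2u_i(y_i,a\wedge\gamma)$ is jointly continuous near $x_i$, by part 3 of Lemma (2.6). Substituting it for $D^2u_i(y_i,a)$ changes the contribution by at most

$$C\big(F_i(y,\gamma+2\epsilon)-F_i(y,\gamma)\big).$$

This tends to zero, by upper semicontinuity and the continuity of $F_i(\cdot,\gamma)$ at $x$. In all three cases $D_{ii}v$ is continuous at $x$.

Conversely, suppose that (a) and (b) hold and that $D_{ii}v$ is continuous at $x$. Put

$$\Psi(y)=F_i(y,\Gamma_i(y_i)),\qquad\Psi^-(y)=F_i(y,\Gamma_i(y_i)-).$$

Taking the trace in (7.1) and using (2.1), we obtain

$$\tfrac12\Delta_{y_i}v=\int\big(\lambda u_i-(\Gamma_i-a)^+\big)F_i(y,da)+(\Gamma_i-r_i)\Psi\quad\text{a.e.} \tag{7.2}$$

The same identity holds with $\Psi^-$. The integral is continuous, so by (a) the functions $\Psi$ and $\Psi^-$ have a common essential limit $m$ at $x$. Since $\Psi$ is upper and $\Psi^-$ is lower semicontinuous,

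$$\limsup_{y\to x}\Psi^-(y)\le m\le\liminf_{y\to x}\Psi(y),$$

where the limits now run over all points $y$.

By part 5 of Lemma (2.6), there are $y_i\to x_i$ with $\Gamma_i(y_i)>\gamma$. Moving only this coordinate gives $m\ge F_i(x,\gamma)$. If there were also $y_i\to x_i$ with $\Gamma_i(y_i)<\gamma$, we would get $m\le F_i(x,\gamma-)$, contrary to (b). So $x_i$ is a local minimum. Holding $y_i=x_i$ and moving the other coordinates gives $\liminf F_i(y,\gamma)\ge F_i(x,\gamma)$. Thus $F_i(\cdot,\gamma)$ is continuous at $x$, and (c) fails.

Finally, a deep trap has $\Gamma_i>r_i$, by part 4 of Lemma (2.6). When the other coordinates are fixed, parts 1 and 2 therefore confine a discontinuity of $D_{ii}v$ or $D_{ij}v$ to countably many sets $\{\Gamma_i=\gamma>r_i\}$. These are null by (2.1), and Fubini's theorem completes the proof. □

*Proof of Corollary (1.6).* Since $v$ satisfies (1.1) a.e., only the continuity of the Hessian is at issue. Given the three conditions, choose the remaining coordinates with indices at most $\gamma$. Then (a), (b) and (c) hold, so $D_{ii}v$ is discontinuous.

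Conversely, suppose a mixed block $D_{ij}v$ is discontinuous at $x$. By (5.2), $\xi_j(\cdot,\gamma)$ is discontinuous at the deep trap $x_j$. The three conditions follow from part 1 of the theorem.

Suppose instead that $D_{ii}v$ is discontinuous at $x$. By (b), every arm has a state of index at most $\gamma$, and some $\xi_j(x_j,\cdot)$ with $j\ne i$ jumps at $\gamma$. The strong Markov property at $\tau^j_\gamma$ produces a state $z$ with $\Gamma_j(z)\le\gamma$ and $\xi_j(z,\gamma-)<1$. Such a state is a trap of index $\gamma$. This suffices if $x_i$ is not a local minimum.

Otherwise, by (c), some $\xi_j(\cdot,\gamma)$ with $j\neq i$ is discontinuous at $x_j$. Then $\Gamma_j(x_j)\le\gamma$, and lower semicontinuity forces $\xi_j(x_j,\gamma-)<1$. So $x_j$ is itself a trap of index $\gamma$. □

## 8 Some Classes of Rewards.

**Step Rewards.**

Let each $r_i$ be the indicator that the first coordinate $y$ of arm $i$ is positive, and put $\kappa=\sqrt{2\lambda}$. Solving (2.1) gives $\Gamma_i=e^{\kappa y}$ for $y<0$, and $\xi_i=\gamma e^{-\kappa y}$ for $0<\gamma<\Gamma_i$. Start all arms at the same $y<0$, and let each $e_i$ be the first unit vector. By (1.2) and (4.1), both sides of (1.4) equal

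$$\frac{2d(d-1)}{d+1}\,e^{\kappa y}.$$

So the constant in (1.4) is sharp for every $d$ and all dimensions.

**Monotone and Single-Peaked Rewards.**

Suppose that $r$ is regular and that $r(x+e)>r(x)$ for all $x$ and all $e$ in a nonempty open cone. The level sets of $r$ are null, and by (2.1) so are those of $\Gamma$. Also $\Gamma(x-e)\le\Gamma(x)$. Thus $\Gamma<\Gamma(x)$ almost everywhere on a cone with vertex $x$, and there are no traps.

Next let $n=1$, and let $r$ be continuous, strictly increasing up to some point and strictly decreasing after it. Every component of $\{\Gamma>\gamma\}$ meets the interval $\{r>\gamma\}$, which is contained in $\{\Gamma>\gamma\}$. So $\{\Gamma>\gamma\}$ is an interval. At a local minimum, $\Gamma$ would therefore be constant on an adjacent interval. By (2.1) so would $r$, which is impossible. Again there are no traps.

By Corollary (1.6), any bandit made of arms of these two kinds has a $C^2$ value function. No symmetry is needed.

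**Rewards with a Well.**

Suppose that $\rho=Gr$ attains its minimum at $z$, and put $\gamma_*=\lambda\rho(z)$. For $\gamma\le\gamma_*$ we have $u=\rho-\gamma/\lambda$. So $z$ minimizes $\Gamma$ and is a trap of index $\gamma_*$, with $A=D^2\rho(z)$.

Give arms $i$ and $j$ the analytic reward $-L\rho$, where $\rho(x)=C-e^{-|x|^2}$ and $C$ is large enough to make both rewards nonnegative. Give any other arms reward zero. For arms $i$ and $j$ the origin is a trap of index $\lambda(C-1)$, with $A=2I$. If $n_i,n_j\ge3$, Theorem (1.5) shows that $D_{ij}v$ is discontinuous. This completes the proof of Theorem (1.3).

With just two such arms, both of dimension $n$, Theorem (1.5) gives three different answers at the origin.

- For $n=1$, the whole Hessian is continuous.
- For $n=2$, the mixed block is continuous and the diagonal blocks are not. Here points are polar, so $\xi(\cdot,\gamma_*)=1_{\{0\}}$.
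- For $n\ge3$, every block is discontinuous.

Finally, take two one-dimensional arms with smooth bounded rewards. Let $r_2$ be even and strictly increasing in $|x_2|$. Then $Gr_2$ has a unique minimum at $0$, and $\xi_2(x_2,\cdot)$ jumps by $e^{-\kappa|x_2|}$ at $\gamma_*=\Gamma_2(0)$. Let $r_1$ be strictly increasing with $\inf r_1<\gamma_*<\sup r_1$. Then $\Gamma_1$ is strictly increasing and exceeds $r_1$, and $\Gamma_1(b)=\gamma_*$ for some $b$. By (7.2), $\partial^2v/\partial x_1^2$ jumps by

$$2(\gamma_*-r_1(b))\,e^{-\kappa|x_2|}>0$$

across the whole line $x_1=b$. These rewards satisfy the hypotheses of Theorem (5.1) of [MV93], by Sections 7 and 8 of that paper. The proof there matches derivatives across $\{\Gamma_1=\Gamma_2\}$, but the line $x_1=b$ meets that set in only one point.
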